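# Minimal-Cost Intervention for Fairness is Hard to Approximate within $n^{1/4-\varepsilon}$ unless NP = ZPP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one can approximate **Minimal-Cost Intervention**: delete a cheapest set of edges from a causal graph so that no proxy influences the target, while every essential variable stays dependent with it. Chen, Chen, Dong and Huang proved this problem NP-complete. First, we prove that for every $\varepsilon>0$ it has no polynomial-time $n^{1/4-\varepsilon}$-approximation on graphs with $n$ variables unless NP = ZPP, even with one proxy, one essential variable and unit costs. To our knowledge, the exponent $1/4$ was previously known for related problems only under the average-case Dense vs Random conjectures. Next, under the same assumption, we obtain the same exponent for directed reachability-preserving minimum cut and for minimum label path in DAGs. Finally, we give a polynomial-time $O(n^{1/2+\varepsilon})$-approximation for any number of essential variables.

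## 1 Introduction

A learned decision rule can discriminate without reading a protected attribute, because a proxy such as a name may carry the same information. Causal models make this influence visible as a directed path from the proxy to the decision [14]. In [3], Chen, Chen, Dong and Huang propose to remove such paths by deleting edges at minimum total cost, while keeping the target dependent with a given set of essential variables. Their main theorem is that this problem is NP-complete. They also give a polynomial-time heuristic, with no bound on its cost.

In this work, we ask what cost any efficient method can guarantee. We show that, unless NP = ZPP, every polynomial-time algorithm exceeds the optimum by a factor of $n^{1/4-\varepsilon}$ on some graphs with $n$ variables. The reduction starts directly from 3-SAT and does not use the PCP theorem. It is randomized, so the assumption is somewhat stronger than P $\neq$ NP. Its main ingredient is an entropy bound for arrays of words whose rows and columns all occupy few states of random automata.

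We begin with the earlier work and a graphical description of feasible interventions. We then state the hardness theorem and outline its reductions. We finish with an approximation algorithm, which shows that the exponent cannot be raised above $1/2$. The appendices contain the complete hardness proof.

## 2 Background

### 2.1 Fairness: from Causality to Cuts

Without essential variables, the problem is a minimum cut [3]. The NP-hardness proof in [3] for one essential variable adapts a Set Cover reduction from [8], which studies connectivity-preserving cuts. For the node version of those cuts, [8] also excludes polylogarithmic ratios unless NP has quasi-polynomial-time algorithms.

More recently, [7] studies the directed three-terminal problem: delete edges so that $s_1$ still reaches $s_2$ but no longer reaches $t$. It gives an $O(\sqrt n)$-approximation and asks whether this is tight under standard assumptions. It also observes that the problem contains minimum label path. Our last reduction is this embedding, adjusted to unit costs. The similarly named problem in [1] concerns the identification of causal effects and is a different problem.

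### 2.2 Hardness of Label Problems

Minimum label path is hard to approximate within polylogarithmic factors [11]. Stronger bounds follow because a monotone formula can be written as a series-parallel path instance. The minimum satisfying assignment of such a formula is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ [6], and the PCP of [5] raises this to $n^{1/(\log\log n)^{O(1)}}$ (see [12]). A polynomial factor is known for monotone circuits [16], but circuits do not in general convert to path instances of polynomial size.

The closest results to ours are conditional on average-case conjectures. Under Dense vs Random, [15] obtains $n^{1/4-\varepsilon}$ for undirected minimum color path. Under its hypergraph version, [4] obtains the exponent $1/4-\varepsilon$, in the number of sets, for Red-Blue Set Cover. We reach this exponent for directed paths from a worst-case assumption.

The measure of size matters here. Every labeled position of a path instance becomes a variable of the causal graph, so we need a gap that is large relative to the whole instance, not just to its number of labels.

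## 3 Minimal-Cost Intervention on Causal Graphs

### 3.1 Problem Statement

Following [3], an instance is a tuple $(\mathcal G,T,\mathbf P,\mathbf U)$ where

- $\mathcal G$: a DAG on a set $\mathbf V$ of $n$ variables, with positive integer edge costs $\varphi(e)$.
- $T$: the target.
- $\mathbf P$: the proxies, with $T\notin\mathbf P$.
- $\mathbf U$: the essential variables.

Every variable counts as its own ancestor, and $\texttt{Anc}(X)$ denotes the ancestors of $X$ in $\mathcal G$. By [3, Theorem 1 and Corollary 1], the d-separation requirements on a deleted edge set $\mathbf Z$ take the following form. The set $\mathbf Z$ is *feasible* if, in $\mathcal G-\mathbf Z$,

1. no directed path leads from $\mathbf P$ to $T$, and
2. every $U\in\mathbf U$ has a common ancestor with $T$.

We write $\mathrm{OPT}$ for the least cost $\varphi(\mathbf Z)$ of a feasible set.

### 3.2 More on Feasibility

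Let $\delta^-(C)$ be the set of edges entering $C$ from outside. For $X\subseteq\mathbf V\setminus\mathbf P$, define
$$f(X)=\min\{\varphi(\delta^-(C)):X\subseteq C\subseteq\mathbf V\setminus\mathbf P\}.$$
One minimum cut computes $f(X)$. The function is monotone and $f(\emptyset)=0$. It is also submodular, by the submodular inequality for cuts applied to two minimizers.

Call $A\subseteq\mathbf V\setminus\mathbf P$ a *support* if $T\in A$, every variable of $A$ reaches $T$ inside $A$, and $A$ meets $\texttt{Anc}(U)$ for every $U\in\mathbf U$. The next lemma extends the path-cut formulation of [7].

**Lemma 1.** *$\mathrm{OPT}$ is the minimum of $f(A)$ over supports $A$. From any support $A$, a feasible set of cost at most $f(A)$ can be found in polynomial time.*

*Proof.* If $\mathbf Z$ is feasible, the ancestors of $T$ in $\mathcal G-\mathbf Z$ form a support $A$ with $\delta^-(A)\subseteq\mathbf Z$. Hence $f(A)\le\varphi(\mathbf Z)$.

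Conversely, let $C$ attain $f(A)$, and let $A'\supseteq A$ consist of the variables that reach $T$ inside $C$. Then $\mathbf Z=\delta^-(A')$ is contained in $\delta^-(C)$ and blocks every path from $\mathbf P$ to $T$. For $U\in\mathbf U$, take a directed path from $A$ to $U$ in $\mathcal G$. Its last variable in $A'$ is an ancestor of both $U$ and $T$ in $\mathcal G-\mathbf Z$. □

## 4 Inapproximability for $|\mathbf U|=1$

**Theorem 1.** *Fix $\varepsilon>0$. Unless NP = ZPP, no polynomial-time algorithm approximates Minimal-Cost Intervention within $n^{1/4-\varepsilon}$. This holds with $|\mathbf P|=|\mathbf U|=1$ under either one of the following restrictions:*

*(a) every edge has cost 1;*

*(b) every variable has at most six parents, and every cost is at most $n$.*

*The same holds for bounded-error randomized algorithms unless NP $\subseteq$ BPP.*

In case (b) there are at most $6n$ edges, so the exponent is also valid for the total size of the graph.

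**Corollary 1.** *Fix $\varepsilon>0$. Unless NP = ZPP, there is no polynomial-time $n^{1/4-\varepsilon}$-approximation for the directed three-terminal problem of [7] on unit-cost DAGs with $n$ vertices. Under the same assumption, there is no polynomial-time $N^{1/4-\varepsilon}$-approximation for minimum label path on DAGs with one label per edge, where $N$ counts vertices and edges together.*

We prove both statements through the following gap reductions, of which only the first is randomized:
$$\textbf{3-SAT}\le_R\textbf{MIN-FOOTPRINT}\le_P\textbf{DAG-LABEL-PATH}\le_P\textbf{MIN-COST INTERVENTION}.$$

A *hash graph* of length $\nu$ and width $q$ has vertices $(i,a)$ for $0\le i\le\nu$ and $a\in[q]$. We call $i$ the *layer*. The graph is specified by permutations $\pi_{i,b}$ of $[q]$, for $i\in[\nu]$ and $b\in\{0,1\}$, and has an arc of color $b$ from $(i-1,a)$ to $(i,\pi_{i,b}(a))$. A word in $\{0,1\}^\nu$ traces a path from the root $(0,1)$. A *random* hash graph uses independent uniform permutations. The intermediate problems are as follows.

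**MIN-FOOTPRINT**: we are given a $q\times q$ grid, a separate hash graph for each of its $2q$ lines (rows and columns), and a test for each cell, of the form described in Appendix A. An *array* places a word in every cell, and this word traces one path in the graph of its row and one in the graph of its column. The *footprint* of the array is the total number of distinct vertices visited in the $2q$ graphs. Minimize the footprint over arrays that pass every test.

**DAG-LABEL-PATH**: we are given a DAG whose vertices carry sets of labels, a source and a sink. Minimize the number of distinct labels on a source-sink path.

Soundness rests on the next theorem. All entropies use natural logarithms.

**Theorem 2.** *Let $M\ge6$ and $\nu\ge1$ be integers, and put $B=(2\nu+1)^{3M}$ and $q=B^M$. Give the $2q$ lines independent random hash graphs. Let $Y$ be a random array, depending on these graphs in any way, whose footprint is always at most $q^2/B^4$. If $S$ is an independent uniform column, then the $q$ words $Y_{\cdot S}$ of that column satisfy*
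$$H(Y_{\cdot S})\le 3M^2\,q\ln q .$$

Informally, if a row holds much information in few vertices, its paths must split and merge many times. Merges in a random graph are unlikely, so the words must have been selected to produce them. We show that this selection needs more information in the columns than it allows in the rows, by a factor bounded away from 1. The same holds with rows and columns exchanged, so both amounts are small. For an unsatisfiable formula, a column with so little entropy cannot pass its random tests.

Hashing the prefixes of a word is the classical fingerprinting idea [13], and bounding coincidences in a random permutation by description length is in the spirit of [9]. Appendix A gives the reductions and Appendix B proves Theorem 2.

## 5 Approximation Algorithm

We extend the method of [7] from one preserved path to any set $\mathbf U$, using two published results.

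- For a monotone submodular function $f$ on at most $n$ elements, with $f(\emptyset)=0$ and given by a value oracle, one can compute in polynomial time weights $w\ge0$ such that $\sqrt{w(X)}\le f(X)\le O(\sqrt n\log n)\sqrt{w(X)}$ for all $X$ [10].
- For fixed $\varepsilon>0$, Directed Steiner Tree with $k$ terminals has a polynomial-time $O(k^\varepsilon)$-approximation [2].

For $\mathbf U\neq\emptyset$, we proceed as follows.

1. Compute the weights $w$ for the function $f$ of Section 3.2.
2. Remove $\mathbf P$, reverse all edges, and give each reversed edge the weight of its head. For each $U\in\mathbf U$, add a terminal with zero-weight edges from $\texttt{Anc}(U)\setminus\mathbf P$.
3. Approximate the Steiner tree rooted at $T$, and let $A$ be its set of original variables.
4. Apply Lemma 1 to $A$.

**Theorem 3.** *For every fixed $\varepsilon>0$, feasible instances of Minimal-Cost Intervention can be approximated within $O(n^{1/2+\varepsilon})$ in polynomial time.*

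*Proof.* If $\mathbf U=\emptyset$, the support $\{T\}$ is optimal. Otherwise, the original variables of a Steiner tree form a support $A$, and the tree weighs $w(A)-w(T)$. Every support arises in this way. Thus step 3 gives $w(A)\le O(n^\varepsilon)\,w(A^*)$ for an optimal support $A^*$, and
$$f(A)\le O(n^{(1+\varepsilon)/2}\log n)\sqrt{w(A^*)}\le O(n^{1/2+\varepsilon})\,\mathrm{OPT}.\qquad\square$$

## 6 Conclusion

Unless NP = ZPP, a single essential variable turns debiasing by edge deletion from a minimum cut into a problem with no $n^{1/4-\varepsilon}$-approximation. Under that assumption, the best achievable exponent lies between $1/4$ and $1/2$. We have not determined it. We also leave open whether the reduction can be made deterministic.

## A Appendix: Minimal-Cost Intervention is Hard to Approximate

*Proof of Theorem 1 and Corollary 1.* Fix $M\ge6$ with $(M-5)/(4M+1)\ge1/4-\varepsilon$. Let $\Phi$ be a 3-CNF formula with nonempty clauses. By adding unused variables and repeating clauses, we may assume it has $m$ variables and $m$ clauses, with $m$ sufficiently large in terms of $M$. Put
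$$\nu=m^3,\qquad B=(2\nu+1)^{3M},\qquad q=B^M .$$
All three are polynomial in $m$, and each factor $O(\nu)$ below is at most $B$.

**3-SAT $\le_R$ MIN-FOOTPRINT**: give the lines independent random hash graphs. Independently, for each cell $(r,s)$, draw $m^2$ independent uniform clauses $c^{rs}_1,\dots,c^{rs}_{m^2}$ of $\Phi$. Read a word as $m^2$ consecutive assignments of $m$ bits each. It passes the test of $(r,s)$ if its $j$-th assignment satisfies $c^{rs}_j$ for every $j$. Some word passes each test, so a passing array always exists.

Suppose $\Phi$ is satisfiable. Repeat a satisfying assignment $m^2$ times and place this word in every cell. For every outcome of the random choices, this array passes and has footprint $2q(\nu+1)$.

Suppose $\Phi$ is unsatisfiable, and let $\mathcal E$ be the event that some passing array has footprint at most $q^2/B^4$. On $\mathcal E$, let $Y$ be the lexicographically first such array. Otherwise let $Y$ be the all-zero array, whose footprint is $2q(\nu+1)\le q^2/B^4$. Theorem 2 applies to $Y$.

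A fixed word passes a cell with probability at most $(1-1/m)^{m^2}\le e^{-m}$. Hence every fixed $q$-tuple $z$ of words satisfies $\Pr(Y_{\cdot S}=z,\ \mathcal E)\le e^{-mq}$. If $p=\Pr(\mathcal E)>0$, then
$$3M^2q\ln q\ \ge\ H(Y_{\cdot S})\ \ge\ p\,H(Y_{\cdot S}\mid\mathcal E)\ \ge\ p\,(mq+\ln p)\ \ge\ pmq-1 .$$
Since $\ln q=O(\log m)$, we get $p=o(1)$. So with probability $1-o(1)$, every passing array has footprint greater than $q^2/B^4$.

With fair coins, the permutations and clauses can be sampled in polynomial time with total variation error $o(1)$. This affects neither conclusion.

**MIN-FOOTPRINT $\le_P$ DAG-LABEL-PATH**: we build a DAG $D$. For each cell $(r,s)$, create *states*
$$(r,s,i,a,a',\xi),\qquad 0\le i\le\nu,\quad a,a'\in[q],\quad \xi\in\{0,1\}.$$
Such a state carries two labels: vertex $(i,a)$ of the graph of row $r$, and vertex $(i,a')$ of the graph of column $s$. The flag $\xi$ records whether the current clause has been satisfied. The start state of the cell is $(r,s,0,1,1,0)$.

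Suppose position $i$ holds variable $l$ of assignment $j$. Consider a state $(r,s,i-1,a,a',\xi)$ and a bit $b$. Put $\xi'=1$ if $\xi=1$ or if giving variable $l$ the value $b$ satisfies $c_j^{rs}$, and put $\xi'=0$ otherwise. Let $(i,\bar a)$ and $(i,\bar a')$ be reached from its two labels along the arcs of color $b$.

- If $l<m$, add an edge to $(r,s,i,\bar a,\bar a',\xi')$.
- If $l=m$ and $\xi'=1$, add an edge to $(r,s,i,\bar a,\bar a',0)$.

Coinciding edges are added once. Make the $2q^2$ last-layer states of each cell the leaves of a balanced binary tree directed toward its root. Order the cells, and join each tree root to the start state of the next cell. Join a source $U$ to the first start state, and the last tree root to a sink $T$. These additional vertices carry no labels.

The DAG $D$ has $O(\nu q^4)$ vertices. Its in-degrees are at most 4, because the bit and the previous flag determine the predecessor of a state. Every $U$–$T$ path has $O(\nu q^2)$ vertices. Such a path reads a passing word in each cell, and its labels are exactly the vertices visited by the resulting array. Conversely, every passing array gives such a path. The two optima are therefore equal.

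**DAG-LABEL-PATH $\le_P$ MIN-COST INTERVENTION**: add a proxy $P$ to $D$. For each label $\ell$, add variables $\ell^1,\dots,\ell^q$. Each $\ell^j$ has an edge from $P$ and an edge to every state carrying $\ell$. Give all edges cost 1, and set $\mathbf P=\{P\}$ and $\mathbf U=\{U\}$. There are $2q^2(\nu+1)$ labels, so the resulting DAG has
$$n=O(\nu q^4),\qquad\text{hence}\qquad n\le B^{4M+1}.$$

Let $Q$ be a $U$–$T$ path with $L$ distinct labels. Let $A$ consist of its vertices and all copies of its labels. The set $\delta^-(A)$ is feasible. It contains $qL$ edges from $P$, at most $4|V(Q)|$ edges of $D$, and nothing else. Thus the instance is always feasible, and
$$\Phi\text{ satisfiable}\ \Longrightarrow\ \mathrm{OPT}\le Bq^2. \tag{1}$$

Conversely, $U$ has no parents, so every feasible set leaves some $U$–$T$ path $Q$ intact. This path lies in $D$. For each of its $L$ distinct labels $\ell$, choose a state $x_\ell$ of $Q$ that carries $\ell$. The $qL$ paths $P\to\ell^j\to x_\ell$ are edge-disjoint, and each must lose an edge. Hence, with probability $1-o(1)$,
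$$\Phi\text{ unsatisfiable}\ \Longrightarrow\ \mathrm{OPT}>q^3/B^4. \tag{2}$$

The ratio between the two thresholds is $B^{M-5}\ge n^{1/4-\varepsilon}$. Given an algorithm with ratio $n^{1/4-\varepsilon}$, accept $\Phi$ when the returned cost is at most $q^3/B^4$. Satisfiable formulas are always accepted, and unsatisfiable ones are rejected with probability $1-o(1)$. This gives NP $\subseteq$ coRP, and therefore NP = ZPP. A bounded-error algorithm gives NP $\subseteq$ BPP in the same way. This proves (a).

For (b), keep one copy of each label and give all edges at that copy cost $q$. The bounds (1) and (2) are unchanged, and each variable has at most $4+2$ parents.

For Corollary 1, reverse the edges of the unit-cost instance and take $(s_1,s_2,t)=(T,U,P)$. For its second statement, replace each state of $D$ by a path of two edges bearing its two labels, and give all other edges one common new label. Then $N\le Bq^4$. The optimum is at most $Bq$ if $\Phi$ is satisfiable, and otherwise exceeds $q^2/B^4$ with probability $1-o(1)$. The ratio is again $B^{M-5}$. □

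## B Appendix: Small Footprint Forces Small Entropy

This appendix proves Theorem 2. Write
$$\beta=\ln B,\qquad \kappa=\ln q=M\beta,\qquad \lambda=2\ln(2\nu+1).$$
The choice of $B$ gives
$$B\ge6\nu,\qquad \beta\ge M(\lambda+1),\qquad 12\kappa\le B^4. \tag{3}$$
For an independent uniform row $R$ and column $S$, put
$$h_{\rm row}=H(Y_{R\cdot})/q,\qquad h_{\rm col}=H(Y_{\cdot S})/q .$$
We write $v(F)$ and $e(F)$ for the numbers of vertices and arcs of a graph $F$. Arcs of different colors are distinct, and connectivity ignores directions.

### B.1 Sampling Columns

Let $\Gamma$ be the disjoint union of the $q$ row graphs. Let $\sigma$ rename the vertices within each layer of each row by a uniform permutation. These permutations are independent of each other and of $(\Gamma,Y)$. Note that $\sigma\Gamma$ has the same distribution as $\Gamma$.

Draw uniform columns $S_1,S_2,\dots$, independently of each other and of everything above. Let $\Xi_k$ list, for each row $r$ and each $j\le k$, the colored path of the word $Y_{rS_j}$ in the graph of row $r$, with its vertices renamed by $\sigma$. Let $X_k\subseteq\sigma\Gamma$ be the union of these $qk$ paths. It has one component in each row. Define
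$$\mu(k)=1+\frac{\mathbb E[e(X_k)-v(X_k)]}{q},\qquad g(k)=\frac{\mu(k)}k,\qquad \psi(k)=\frac{H(\Xi_k)-\kappa\,\mathbb E\,v(X_k)}{qk}.$$
Thus $\mu(k)$ is the expected cycle rank of $X_k$ per row. It is nonnegative and nondecreasing in $k$, and $\mu(1)=0$. Each vertex has two outgoing arcs, so the footprint bound gives
$$\mu(k)\le 2q/B^4=2B^{M-4}. \tag{4}$$
We compare rows with columns through the quantity
$$\Delta=\sum_{k\ge2}\frac{\mu(k)}{k(k-1)} .$$

### B.2 Bounding Rows by Cycles

**Lemma 2.** *$h_{\rm row}\le\Delta+\kappa+1$.*

*Proof.* We use a known series for entropy (see [17] for an equivalent form). If $d_k(p)$ is the expected number of distinct values in $k$ independent samples from a finite distribution $p$, then
$$H(p)=\sum_{k\ge2}\frac{d_k(p)-1}{k(k-1)}. \tag{5}$$
This follows by summing the identity $\sum_{k\ge2}\frac{1-(1-x)^k}{k(k-1)}=x-x\ln x$ over the masses $x$ of $p$.

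Fix $\Gamma$, $Y$ and a row $r$. Let $W_r$ be the union of the paths of the $q$ words in this row, with each arc weighted by the fraction of these paths that use it. The weights give a distribution $p_i$ on layer $i$, and a distribution $p_i'$ on the arcs entering layer $i$.

Walk from the root, choosing each outgoing arc with probability proportional to its weight. This defines a distribution $Q_{W_r}$ on words, and
$$-\frac1q\sum_s\ln Q_{W_r}(Y_{rs})=\sum_{i=1}^\nu\big(H(p_i')-H(p_{i-1})\big)\le\kappa+\sum_{i=1}^\nu\big(H(p'_i)-H(p_i)\big).$$
The inequality uses $H(p_0)=0$ and $H(p_\nu)\le\kappa$. The expected cycle rank of the union of $k$ sampled paths of this row is $\sum_{i=1}^\nu(d_k(p_i')-d_k(p_i))$. By (5), the right side therefore averages to $\kappa+\Delta$ over $\Gamma$, $Y$ and $r$. Conditional on $W_R$, we apply Gibbs' inequality with the product distribution $Q_{W_R}^{\otimes q}$ and obtain
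$$H(Y_{R\cdot}\mid W_R)\le q(\kappa+\Delta).$$

To encode $W_R$, list the layer, color, endpoints and weight of each arc, and finish with an end symbol. The alphabet has size $2\nu q^3+1\le q^4$, and the expected number of arcs is at most $2q/B^4$. By (3), $H(W_R)\le4\kappa(2q/B^4+1)\le q$. Adding the two bounds proves the lemma. □

### B.3 Bounding Cycles by Columns

Throughout this subsection, $K$ is a positive integer with $K\le q/(6\nu)$. Put $\eta=2K/q$, so that
$$q-K\ge qe^{-\eta},\qquad \eta(2\nu+1)\le1. \tag{6}$$
A *$K$-narrow* graph is a graph on a subset of the vertices of $\Gamma$, with colored arcs between consecutive layers of the same row, that has at most $K$ vertices in each layer of each row.

**Lemma 3.** *Let $X\subseteq\Gamma$ be a random $K$-narrow graph such that $(\Gamma,X)$ is independent of $\sigma$. For every fixed $K$-narrow graph $F$,*
$$\Pr(F\subseteq\sigma X)\le q^{-v(F)}\,K^{\,v(F)-e(F)}\exp\big(\eta\,(v(F)+e(F))\big).$$

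*Proof.* An *embedding* is an injective map of vertices that preserves rows, layers and colored arcs. Let $\mathrm{emb}(F,X)$ count the embeddings of $F$ into $X$. The restriction of $\sigma^{-1}$ to $F$ is uniform among at least $(q-K)^{v(F)}$ injections. Hence
$$\Pr(F\subseteq\sigma X)\le(q-K)^{-v(F)}\,\mathbb E\,\mathrm{emb}(F,X).$$

Suppose $\tau$ components of $F$ are trees, counting isolated vertices, and let $F'$ be the union of the other components. Then
$$v(F')\le e(F'),\qquad v(F)-e(F)=\tau+v(F')-e(F').$$
Each color acts by permutations in $\Gamma$, so an embedding of a connected graph is determined by the image of one vertex. A tree component thus has at most $K$ embeddings into $X$, and
$$\mathrm{emb}(F,X)\le K^\tau\,\mathrm{emb}(F',\Gamma).$$

There are at most $q^{v(F')}$ candidate maps for $F'$. Each one either imposes inconsistent requirements or prescribes $e(F')$ values of the permutations, at most $K$ for any one permutation. Therefore
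$$\mathbb E\,\mathrm{emb}(F',\Gamma)\le q^{v(F')}(q-K)^{-e(F')} .$$
Now apply (6) and the inequality $q^{v(F')-e(F')}\le K^{v(F')-e(F')}$. □

**Lemma 4.** *We have $\psi(1)\le h_{\rm col}$ and $\psi(K)\ge\kappa g(K)-2\kappa$. Moreover, whenever $k$ divides $K$,*
$$\psi(K)\le\psi(k)+\big(g(K)-g(k)\big)\ln K+\lambda g(K)+2\kappa. \tag{7}$$

*Proof.* The list $\Xi_1$ consists of the words of one column and $q(\nu+1)=v(X_1)$ vertex names from $[q]$. This gives the first bound.

A possible value of $\Xi_K$ with union $F$ can occur only if $F\subseteq\sigma\Gamma$, which has probability at most $(q-K)^{-e(F)}$. By (6),
$$H(\Xi_K)\ge(\kappa-\eta)\,\mathbb E\,e(X_K)\ge\kappa\,\mathbb E\,e(X_K)-qK.$$
Thus $\psi(K)\ge\kappa g(K)-\kappa/K-1$, which gives the second bound.

For (7), write $K=tk$ and split the sampled columns into $t$ consecutive blocks. Let $\Xi^{(j)}$ list the paths of block $j$. It has the same distribution as $\Xi_k$. Let $X^{(j)}$ be the union of these paths, let $X^{(<j)}$ be the union of the earlier blocks, and put
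$$F_j=X^{(j)}\cap X^{(<j)} ,$$
so that $F_1$ is empty. The chain rule and data processing give
$$H(\Xi_K)=tH(\Xi_k)-\sum_jI(\Xi^{(j)};\Xi^{(<j)})\le tH(\Xi_k)-\sum_jI(F_j;X^{(<j)})+\sum_jH(F_j\mid\Xi^{(j)}). \tag{8}$$
We bound the last two sums in turn.

*Information in the overlaps.* Conditional on $F_j=F$, the distribution of $X^{(<j)}$ is supported on graphs that contain $F$. Its relative entropy from the unconditional distribution is therefore at least $-\ln\Pr(F\subseteq X^{(<j)})$. Averaging over $F$ and using Lemma 3,
$$I(F_j;X^{(<j)})\ge\mathbb E\Big[\kappa\,v(F_j)-\big(v(F_j)-e(F_j)\big)\ln K-\eta\big(v(F_j)+e(F_j)\big)\Big].$$
Counting the union one block at a time gives
$$\sum_j\mathbb E\,v(F_j)=t\,\mathbb E\,v(X_k)-\mathbb E\,v(X_K),$$
and likewise for arcs. In particular,
$$\sum_j\mathbb E[v(F_j)-e(F_j)]=q\big(\mu(K)-t\mu(k)+t-1\big)\le qK\big(g(K)-g(k)+1\big).$$
Also $\sum_j(v(F_j)+e(F_j))\le qK(2\nu+1)$. Using (6), we obtain
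$$\sum_jI(F_j;X^{(<j)})\ge\kappa\big(t\,\mathbb E\,v(X_k)-\mathbb E\,v(X_K)\big)-qK\big(g(K)-g(k)+1\big)\ln K-qK. \tag{9}$$

*Describing the overlaps.* In each row, insert the $K$ paths in order. Call a step of a path

- *old* if its arc is already present,
- *fresh* if its head is a new vertex,
- *merging* if its arc is new but its head is already present.

Every vertex other than the root is created by exactly one fresh step. So the number of merging steps in a row equals the cycle rank of $X_K$ in that row.

For $j\ge2$, the graph $F_j$ is determined by $\Xi^{(j)}$ and the types of the steps in block $j$. Indeed, it is obtained from $X^{(j)}$ by removing the heads of the fresh steps and the arcs of the fresh and merging steps.

A maximal run of fresh steps is followed by a merging step or by the end of the path. A path with $u$ merging steps thus has at most $u+1$ such runs. Its sequence of types is determined by the positions of its merging steps and the starts of its runs. With an end symbol, this description uses at most $2u+2$ symbols from an alphabet of size $2\nu+1$. The entropy of the sequence is hence at most $\lambda(\mathbb E u+1)$. Summing over all $qK$ paths,
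$$\sum_jH(F_j\mid\Xi^{(j)})\le\lambda qK\big(g(K)+1\big). \tag{10}$$

Substitute (9) and (10) into (8), and divide by $qK$. Since $\ln K+1+\lambda\le2\kappa$, this gives (7). □

**Lemma 5.** *$\Delta\le(1-1/M)\,h_{\rm col}+2M\kappa+2$.*

*Proof.* Fix an integer $d$ with $2\le d\le B^2$. For $0\le j\le M-6$, put $k_j=dB^j$ and $g_j=g(k_j)$. By (3), $k_j\le B^{M-4}\le q/(6\nu)$.

For $0\le J\le M-6$, apply (7) along the sequence $1,k_0,\dots,k_J$, and use the other two bounds of Lemma 4 at its ends. With $g_{-1}=g(1)=0$, we have
$$\sum_{j=0}^J(g_j-g_{j-1})\ln k_j=g_J\ln k_J-\beta\sum_{j=0}^{J-1}g_j .$$
It follows that
$$(\kappa-\ln k_J-\lambda)\,g_J+(\beta-\lambda)\sum_{j=0}^{J-1}g_j\le h_{\rm col}+2M\kappa .$$

Put
$$\theta=\frac{h_{\rm col}+2M\kappa}{\beta-\lambda},\qquad \gamma_J=\sum_{j=0}^Jg_j,\qquad \gamma_{-1}=0 .$$
Since $\ln k_J\le(J+2)\beta$, we have $\kappa-\ln k_J-\lambda\ge(M-J-2)(\beta-\lambda)$. Hence $(M-J-2)g_J\le\theta-\gamma_{J-1}$, or equivalently
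$$\theta-\gamma_J\ge\frac{M-J-3}{M-J-2}\,(\theta-\gamma_{J-1}).$$
These factors telescope, and we get
$$\sum_{j=0}^Jg(dB^j)\le\frac{J+1}{M-2}\,\theta\qquad(2\le d\le B^2,\ 0\le J\le M-6). \tag{11}$$

We now split the series for $\Delta$ into three ranges.

For $2\le k\le B$, use (11) with $d=k$ and $J=0$:
$$\sum_{k=2}^B\frac{g(k)}{k-1}\le(\beta+1)\frac{\theta}{M-2}.$$

The range $B<k\le B^{M-4}$ is partitioned by the intervals $\big((d-1)B^j,\,dB^j\big]$ with $B<d\le B^2$ and $0\le j\le M-6$. As $\mu$ is nondecreasing, one such interval contributes at most
$$\mu(dB^j)\Big(\frac1{(d-1)B^j}-\frac1{dB^j}\Big)=\frac{g(dB^j)}{d-1}.$$
We have $\sum_{d=B+1}^{B^2}1/(d-1)\le\beta+1$. By (11) with $J=M-6$, this range contributes at most $(\beta+1)\theta\,(M-5)/(M-2)$.

By (4), the range $k>B^{M-4}$ contributes at most 2. Altogether,
$$\Delta\le\frac{\beta+1}{\beta-\lambda}\cdot\frac{M-4}{M-2}\,(h_{\rm col}+2M\kappa)+2 .$$
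The inequality $\beta\ge M(\lambda+1)$ implies $\frac{\beta+1}{\beta-\lambda}\le\frac{M-3}{M-4}$. The coefficient is therefore at most $\frac{M-3}{M-2}\le1-\frac1M$. □

### B.4 Exchanging Rows and Columns

*Proof of Theorem 2.* Lemmas 2 and 5 give
$$h_{\rm row}\le(1-1/M)\,h_{\rm col}+3M\kappa .$$
The hypotheses are symmetric in rows and columns, so also
$$h_{\rm col}\le(1-1/M)\,h_{\rm row}+3M\kappa .$$
Both quantities are finite, so the larger of them is at most $3M^2\kappa$. Therefore $H(Y_{\cdot S})=q\,h_{\rm col}\le3M^2q\ln q$. □
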